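# Gradient Accumulation under Co-Compression: Tight Lower Bound and Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation–gradient co-compression (Wei et al., 2026) stores the $d\times d$ weight gradient of a linear operator in $O(kd)$ numbers at no additional error. This holds for one backward pass, whereas a training step usually sums several micro-batch gradients. We determine how far the guarantee extends to an unbiased estimate of the sum.

Let $t_r$ bound the error of the best rank-$r$ approximation of the summed gradient. For every singular-value profile, the optimal root-mean-square error of a linear sketch of size $kd$ is
$$\frac1k\sum_{k\le r\le\sqrt{kd}}t_r,$$
up to absolute constant factors in memory and error. The lower bound also holds for arbitrary nonlinear methods that keep $kd$ bits, even with only two micro-batches. Up to word length, nonlinear methods therefore gain nothing.

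In particular, variance $\|G\|_*^2/k$ costs $\Theta(k^{2/3}d^{4/3})$ numbers. It costs only $O(kd)$ if bias is allowed or if the whole gradient is available at once.

## 1 Introduction

Low-rank compression reduces the memory needed to train large language models. Wei et al. (2026) show that it preserves the convergence rate of SGD when it is unbiased and confined to linear operators. They also observe that a rank-$k$ activation gives a rank-$k$ weight gradient. Their co-compression method keeps this gradient as two thin factors, which introduces no further error.

However, a batch that does not fit in memory is processed in micro-batches whose gradients are added. The rank of the sum grows with each micro-batch. A shared random projection prevents this growth, but its variance is about $(d/k)\|G\|_F^2$ however quickly the spectrum of the sum $G$ decays. Sampling the singular components of $G$ is far more accurate, but it needs the matrix that we wanted to avoid storing. This raises a question: how accurate can an unbiased gradient be if it must stay compressed while it is being summed?

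We answer this question for every spectrum. The answer is the area under the low-rank approximation error curve between ranks $k$ and $\sqrt{kd}$, divided by $k$. The lower bound places no restriction on computation or on what the stored bits represent. The matching algorithm works directly on co-compressed factors.

Our contributions are as follows.

(i) We prove a lower bound for all unbiased accumulators, linear or not, that already holds for two micro-batches.

(ii) We construct an accumulator that attains it for every singular-value profile.

(iii) We show that unbiasedness and accumulation together have a polynomial cost that neither has alone. For singular values $i^{-\alpha}$ with $\alpha>1/2$, an unbiased accumulator matches the best rank-$k$ error exactly when $\alpha>3/2$.

## 2 Related Work

**Unbiased Low-Rank Compression.** Flora (Hao et al., 2024) and CompAct (Shamshoum et al., 2025) use random projections, which can be summed across micro-batches. ATOMO (Wang et al., 2018) samples singular components and achieves variance $\|G\|_*^2/k$, where $\|\cdot\|_*$ is the nuclear norm. The optimal unbiased rank-$k$ approximation of a given matrix is known (Benzing et al., 2019; Barnes et al., 2025; Bakong et al., 2026). PRAC (Li et al., 2026) combines a principal and a random subspace, and is minimax optimal among projection methods under a single bound on the tail energy.

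These spectrum-aware methods need access to the matrix being compressed. Vogels et al. (2019) emphasized that compressed gradients should be additive, and obtained additivity with a biased method. The bit lower bound of Safaryan et al. (2022) for unbiased compression is relative to the Frobenius norm and does not account for spectral decay.

**Matrix Sketching and Streaming Lower Bounds.** A linear sketch of size $O(kd)$ gives a biased approximation within a constant factor of the best rank-$k$ error (Clarkson and Woodruff, 2009; Tropp et al., 2017). Lower bounds for linear measurements are known for low-rank recovery (Kacham and Woodruff, 2023) and Schatten norm estimation (Yang, 2026). Our problem requires a different quantity: the small correlation with the matrix that remains when recovery is impossible.

Streaming algorithms can often be converted to linear sketches (Li et al., 2014; Hosseini et al., 2019). Those reductions need many stream segments, so we argue directly to obtain a bound for two.

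Our lower bound borrows two tools from converse proofs in information theory: transportation (Marton, 1986) and reverse hypercontractivity (Liu et al., 2020). Our algorithm adapts recursive subsampling (Indyk and Woodruff, 2005; Braverman and Ostrovsky, 2013) from heavy coordinates to singular components. It selects a level at random as in Rhee and Glynn (2015).

## 3 Theoretical Framework for Compressed Gradient Accumulation

This section defines the model and states the lower bound. All proofs are in Appendix A. The letters $c$ and $C$ denote positive absolute constants.

### 3.1 Accumulation Mechanism and Definitions

Consider a linear operator with a $d\times d$ weight. A micro-batch with activation $X$ and incoming gradient $G_Z$ contributes the weight gradient $G_Z^\top X$. These contributions $G_1,\dots,G_N$ arrive in order, and the optimizer needs $G=\sum_bG_b$.

**Definition 3.1.** An *accumulator* has a random seed $\omega$, which is not charged to its memory, and outputs a matrix $\hat G$.

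- A *linear accumulator of size $m$* stores $S_\omega(G)\in\mathbb R^m$, where $S_\omega$ is linear. Its output is any function of $\omega$ and $S_\omega(G)$.
- A *bit accumulator of size $m$* keeps $m$ bits between micro-batches. Each new state, and finally the output, is any function of $\omega$, the previous state and the current micro-batch gradient.

All maps are measurable. An accumulator is *unbiased on* a set $\mathcal K$ if $\mathbb E\hat G=G$ for every stream with $G\in\mathcal K$. Its *error* is the supremum of $(\mathbb E\|\hat G-G\|_F^2)^{1/2}$ over these streams, and its *variance* is the squared error.

Write $\sigma_i(G)$ for the singular values in decreasing order and $t_r(G)=(\sum_{i>r}\sigma_i(G)^2)^{1/2}$. For a profile $s_1\ge\dots\ge s_d\ge0$, put
$$\mathcal K(s)=\{G:\sigma_i(G)\le s_i\text{ for all }i\},\qquad t_r=\Big(\sum_{i>r}s_i^2\Big)^{1/2}.$$
For any nonincreasing sequence $t\ge0$ and integer $k\ge1$, define the *tail area*
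$$A_k(t)=\frac1k\sum_{k\le r\le\sqrt{kd}}t_r .$$

### 3.2 Whole Gradient vs. Running Sum: A Lower Bound

We outline the argument for $G=UV^\top$ with independent $d\times r$ Gaussian factors. It rests on two questions.

**I. How much can the state reveal about one factor?** Given $V$ and a state of size $m$, the factor $U$ lies within distance $O(\sqrt m)$ of a Gaussian matrix independent of both. The same holds with the factors exchanged. To learn much about the product, a compressor should spend these two budgets on $Uw$ and $Vw$ for the *same* directions $w\in\mathbb R^r$. Storing a few singular components does exactly this.

**II. Can an accumulator match the directions?** Anyone who holds an accumulator's state can add further terms to the sum. We show that, as a result, the directions in which the state is informative about $U$ can be predicted without seeing $U$. The directions for $V$ can likewise be predicted without seeing $V$. The two sets of directions are then independent and isotropic, so their squared overlap loses a factor of $r$.

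Applying this argument to all scales of the spectrum at once gives the following theorem.

**Theorem 3.2.** *There are an absolute constant $c>0$ and an absolute integer $C$ such that the following holds for all $d$, all integers $k\ge1$ and all profiles $s$. An accumulator that is unbiased on $\mathcal K(s)$ has error at least*
$$c\,A_{Ck}(t)$$
*if it is either*

*(a) a linear accumulator of size $kd$, or*

*(b) a bit accumulator of size $kd$ for streams of two micro-batches.*

The hard stream in (b) needs only moderate cancellation. Its first gradient has independent $N(0,t_k^2/(kd))$ entries.

Splitting both gradients into columns gives the same bound for $2d$ micro-batches of one token each. Their activations have rank one, so low-rank activation compression can be lossless. All of the error is then caused by accumulation.

### 3.3 Gradient Variance Bounds for Spectral Classes

Section 4 gives a matching upper bound. Together, the two bounds settle the following standard classes.

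**Corollary 3.3.** *Let $1\le k\le cd$. The smallest linear accumulator that is unbiased with variance at most $1/k$ on $\{\|G\|_*\le1\}$ has size*
$$\Theta\big(k^{2/3}d^{4/3}\big).$$
*For $N\ge2$ micro-batches, a bit accumulator needs $\Omega(k^{2/3}d^{4/3})$ bits, and $O(k^{2/3}d^{4/3}\log(dN))$ bits suffice.*

The same mean squared error takes $O(kd)$ numbers with the biased sketch of Tropp et al. (2017). It also takes $O(kd)$ numbers with ATOMO applied to the finished sum.

**Corollary 3.4.** *Let $s_i=i^{-\alpha}$ with $\alpha>1/2$, and let $C\le k\le cd$. Up to constants depending on $\alpha$, the optimal variance of an unbiased linear accumulator of size $kd$ is*
$$t_k^2\cdot\begin{cases}(d/k)^{3/2-\alpha},&\alpha<3/2,\\ \log^2(d/k),&\alpha=3/2,\\ 1,&\alpha>3/2.\end{cases}$$
*The lower bounds also hold for bit accumulators of size $kd$.*

## 4 Nested-Block Accumulation

The algorithm uses a simple trade. With the same memory, a random block of half the side length can be sketched at twice the rank. Smaller blocks therefore see further into the spectrum, and a block of side about $\sqrt{kd}$ can be stored exactly. Each block is used to estimate the bias of the previous one.

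If $d<4k$, we store $G$ itself. Otherwise let $J=\lfloor\log_4(d/k)\rfloor$. Draw uniformly random nested row sets $[d]=I_0\supset\dots\supset I_J$ with $|I_j|=n_j=\lceil d/2^j\rceil$. Independently draw column sets $I_j'$ in the same way. Let $M_j$ set all entries outside $I_j\times I_j'$ to zero, and put $w_j=(d/n_j)^2$.

Each level produces an approximation $\tilde G_j$ of $M_jG$.

- **Levels $j<J$.** Let $B$ be the $n_j\times n_j$ block and $r=2^{j+1}k$. Store $B\Omega$ and $\Psi B$, where $\Omega$ and $\Psi$ are independent standard Gaussian matrices with $2r+1$ columns and $4r+3$ rows, respectively. Let $Q$ have $2r+1$ orthonormal columns whose span contains that of $B\Omega$. Set $\tilde G_j=Q(\Psi Q)^\dagger\Psi B$, padded with zeros. If $n_j<2r+1$, store $B$ exactly instead.
- **Level $J$.** Store the block exactly, so that $\tilde G_J=M_JG$.

Define the corrections
$$D_j=w_j\big(\tilde G_j-M_j\tilde G_{j-1}\big),\qquad 1\le j\le J .$$
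The *all-level* estimator is $\tilde G_0+\sum_jD_j$. The *single-level* estimator draws one level $j$ in advance, with probability $p_j$, and returns $\tilde G_0+D_j/p_j$. It stores only levels $0$, $j-1$ and $j$. Given a nonincreasing sequence $t$, we take
$$a_j=2^jt_{2^jk},\qquad p_j=\frac{a_j}{2\sum_ia_i}+\frac1{2J},$$
or $p_j=1/J$ if all $a_j$ vanish.

**Theorem 4.1.** *Both estimators are linear accumulators that are unbiased for every $G$.*

*(a) The single-level estimator has size at most $96kd$. Its error is at most $14A_k(t)$ on the matrices with $t_r(G)\le t_r$ for all $r\ge k$.*

*(b) The all-level estimator has size at most $32(J+1)kd$ and needs no knowledge of the spectrum. Its error at each $G$ is at most $10A_k(t(G))$.*

*(c) Suppose also that $\|G\|_{\rm op}\le s_1$ for a known $s_1$, and let $0<\varepsilon<1/2$. The estimator in (a) can be run as an unbiased bit accumulator of size $O(kd\log(dN/\varepsilon))$, with error at most $14A_k(t)+\varepsilon s_1$.*

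A co-compressed gradient of rank $q$ is added to one level in $O(qkd)$ operations, without forming a $d\times d$ matrix. With a fresh seed at each step, the output is conditionally unbiased. Its variance therefore adds to the bound in Theorem 3.4 of Wei et al. (2026).

## 5 Comparison and Analysis

Table 1 compares methods that store $O(kd)$ numbers. Singular-component sampling keeps the top $k$ components and samples $k$ more, which gives variance at most $(\sum_{i>k}s_i)^2/k$.

**Table 1.** Mean squared error divided by $t_k^2$, for $s_i=i^{-\alpha}$ and $\rho=d/k$, up to constants. The first four rows are upper bounds for known methods. The last row is tight.

| Method | Unbiased | Additive | $\frac12<\alpha<1$ | $1<\alpha<\frac32$ | $\alpha>\frac32$ |
|---|---|---|---|---|---|
| Two-sided sketch | no | yes | $1$ | $1$ | $1$ |
| Singular-component sampling | yes | no | $\rho^{2-2\alpha}$ | $1$ | $1$ |
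| Principal plus random subspace | yes | no | $\rho$ | $\rho$ | $\rho$ |
| Shared random projection | yes | yes | $\rho k^{2\alpha-1}$ | $\rho k^{2\alpha-1}$ | $\rho k^{2\alpha-1}$ |
| **Nested blocks** | yes | yes | $\rho^{3/2-\alpha}$ | $\rho^{3/2-\alpha}$ | $1$ |

Nested blocks improve polynomially on random projection. They also improve on the principal-plus-random estimator, although that estimator uses the singular vectors of the finished sum. By Theorem 3.2, the remaining gap to singular-component sampling cannot be closed.

**Scope.** The lower bound is a worst-case statement about one unbiased gradient estimate from one pass. It does not cover biased methods with error feedback, or streams promised to have little cancellation. For bit accumulators, our upper and lower bounds on memory differ by the logarithmic word length. We have not optimized the constants or run training experiments.

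## 6 Conclusion

Co-compression adds no error for one backward pass, but this guarantee cannot be extended to two without more memory. For unbiased methods, the cost of accumulation is the tail area $A_k$. A linear sketch of nested random blocks attains this cost for every spectrum, and no nonlinear method improves on it by more than constants and word length.

## A Proof

For a random scalar, vector or matrix, write $\|X\|_{L^p}=(\mathbb E\|X\|_F^p)^{1/p}$. The Euclidean norm of a vector is $|x|$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Let $\gamma$ be the standard Gaussian measure and $A^u$ the closed $u$-neighborhood of a set $A$. We use four standard facts.

**(F1)** A standard Gaussian $n\times r$ matrix has operator norm above $\sqrt n+\sqrt r+u$ with probability at most $e^{-u^2/2}$. A centered Gaussian vector satisfies $\|X\|_{L^p}\le\sqrt p\,\|X\|_{L^2}$ for $p\ge2$.

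**(F2)** If $\gamma(A)\ge e^{-a}$ and $u\ge\sqrt{2a}+\sqrt{2b}$, then $\gamma(A^u)\ge1-e^{-b}$.

**(F3)** (Strassen, 1965.) If a probability measure $\nu$ satisfies $\nu(A)\le\gamma(A^u)+\delta$ for all closed $A$, then $\nu$ and $\gamma$ have a coupling whose distance exceeds $u$ with probability at most $\delta$.

**(F4)** (Borell, 1982.) Let $X,X'$ be independent standard Gaussian vectors and $T_\varrho f(x)=\mathbb Ef(\varrho x+\sqrt{1-\varrho^2}X')$. If $f\ge0$, $0<q\le p<1$ and $\varrho^2\le(1-p)/(1-q)$, then $\|T_\varrho f\|_{L^q}\ge\|f\|_{L^p}$. Taking $f=g^{2r}$, $p=\varrho^2=1/2$ and $q=1/(2r)$ gives, for $g\ge0$ and $r\ge1$,
$$\big(\mathbb Eg(X)^r\big)^{1/r}\le\mathbb E_X\Big(\mathbb E_{X'}\,g\big(\tfrac{X+X'}{\sqrt2}\big)^{2r}\Big)^{1/(2r)}.\tag{1}$$

### A.1 Proof of Theorem 3.2

Put $m=kd$. Let $C_0\ge2$ be an integer, to be fixed in Step 5. No constant in Steps 2–4 depends on it. We prove the theorem with $C=4C_0$. We may assume $d>4C_0k$ and $t_k>0$, since otherwise $A_{4C_0k}(t)=0$. We may also assume that the error is finite.

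#### Step 1: The hard distribution.

Let $r_j=2^j$, and let $j_0$ be the least integer with $r_{j_0}\ge C_0k$. The *blocks* are the indices $j\ge j_0$ with $2^{j+1}\le d$. For each block, let $U_j,V_j$ be independent standard Gaussian $d\times r_j$ matrices, and put $\tau_j=s_{2^{j+1}}$. The concatenations $U=[U_j]_j$ and $V=[V_j]_j$ have fewer than $d$ columns. Define
$$G=G(U,V)=\frac1{9d}\sum_j\tau_jU_jV_j^\top,\qquad x_j=\sqrt{r_j}\,\tau_j .$$

By (F1), the event $\mathcal E=\{\|U\|_{\rm op},\|V\|_{\rm op}\le3\sqrt d\}$ fails with probability at most $2e^{-d/2}$. On $\mathcal E$, the value $\sigma_i(G)$ is at most the $i$th largest of the $\tau_j$, counted with multiplicities $r_j$. Since $\tau_j\le s_i$ for $2^j\le i<2^{j+1}$,
$$G\in\mathcal K(s)\quad\text{and}\quad\|G\|_F\le|x|\le t_k\qquad\text{on }\mathcal E.\tag{2}$$

We treat both models through an observation map.

- In case (a), put $\theta=\omega$ and $\mathrm{obs}(L)=(\omega,S_\omega L)$.
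- In case (b), let $\Xi$ have independent $N(0,\beta^2)$ entries with $\beta=t_k/\sqrt m$. The stream is $G_1=\Xi$, $G_2=G-\Xi$. Let $z(\Xi,\omega)$ be the state after $G_1$. Put $\theta=(\omega,\Xi)$ and $\mathrm{obs}(L)=(\omega,z(\Xi,\omega),L-\Xi)$.

In both cases $\theta$ is independent of $(U,V)$, and $\hat G$ is a function of $y=\mathrm{obs}(G)$. Both cases also have the *shift property*: $\mathrm{obs}(L+L')$ is a function of $\mathrm{obs}(L)$ and $L'$.

#### Step 2: Each factor is close to an independent Gaussian.

**Lemma A.1.** *Let $0<a\le1$ and $y_a=\mathrm{obs}(aG)$. Using extra independent randomness, we can write $U=U'+\Delta$, where $U'$ is standard Gaussian and independent of $(y_a,V)$, and $\|\Delta\|_{L^8}\le C\sqrt m$. The same holds with $U$ and $V$ exchanged.*

*Proof.* Condition on $(V,\omega)$.

In case (a), $y_a$ is a function of $\Pi U$ for an orthogonal projection $\Pi$ of rank at most $m$ on the space of matrices. Take $U'=(I-\Pi)U+\Pi U''$ with a fresh Gaussian $U''$, and apply (F1).

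In case (b), put $L=aG$ and $Y=L-\Xi$. Use as reference measure the product of the uniform law on $\{0,1\}^m$ and the law of $\Xi$. Given $U$, the pair $(z,Y)$ has density
$$h=2^m\,\mathbf 1\{z=z(L-Y,\omega)\}\exp\Big(\frac{\langle Y,L\rangle}{\beta^2}-\frac{\|L\|_F^2}{2\beta^2}\Big).$$
At the realized point,
$$\ln h=m\ln2+\frac{\|L\|_F^2}{2\beta^2}-\frac{\langle\Xi,L\rangle}{\beta^2}.$$
On $\mathcal E$ we have $\|L\|_F^2\le\beta^2m$ by (2), so the last term is conditionally Gaussian with variance at most $m$. Since $m\ge d$, it follows that $h\le e^{3m}$ except with overall probability $3e^{-d/2}$.

Let $\bar h$ be the average of $h$ over $U$. It is the density of $(z,Y)$, so $\mathbb P(\bar h<e^{-m})\le e^{-m}$. The conditional law $\nu$ of $U$ given $(y_a,V)$ has density $h/\bar h$ with respect to $\gamma$. This density is at most $e^{4m}$ outside a set of $\nu$-mass $\delta$, where $\mathbb E\delta\le4e^{-d/2}$.

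If $\nu(A)>\delta+e^{-m}$, then $\gamma(A)\ge e^{-5m}$, and (F2) gives $\gamma(A^{5\sqrt m})\ge1-e^{-m}$. Hence
$$\nu(A)\le\gamma(A^{5\sqrt m})+\delta+e^{-m}\quad\text{for every }A.$$
Draw $U'$ from a measurable choice of the coupling in (F3). Its conditional law given $(y_a,V)$ is $\gamma$, and $\mathbb P(\|\Delta\|_F>5\sqrt m)\le5e^{-d/2}$. Both $U$ and $U'$ are standard Gaussian, so $\|\Delta\|_{L^{16}}\le Cd$. Hölder's inequality gives
$$\|\Delta\|_{L^8}\le5\sqrt m+Cd\,e^{-d/32}\le C\sqrt m.\qquad\square$$

#### Step 3: The informative directions can be predicted.

**Lemma A.2.** *For each block, let $P_j=P_j(y)$ be an orthogonal projection on $\mathbb R^d$ of rank at most $r_j$. There are positive semidefinite $r_j\times r_j$ matrices $B_j$, depending only on $V$, $\theta$ and extra independent randomness, such that*

1. *$\|\sum_j\operatorname{tr}B_j\|_{L^2}\le Cm$;*
2. *$U_j^\top P_jU_j\preceq C(B_j+r_jI)$ except with probability $2e^{-r_j}$;*
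3. *$\mathbb E[B_j\mid\theta]$ is a multiple of the identity.*

*The same holds with $U$ and $V$ exchanged.*

*Proof.* Write $U=(U^{(1)}+U^{(2)})/\sqrt2$ with independent standard Gaussian $U^{(1)},U^{(2)}$. The matrix $U^-=(U^{(2)}-U^{(1)})/\sqrt2$ is standard Gaussian and independent of $y$, and $U=\sqrt2U^{(1)}+U^-$.

Apply Lemma A.1 to $U^{(1)}$ and $y^{(1)}=\mathrm{obs}(G(U^{(1)},V)/\sqrt2)$. This gives $U^{(1)}=U'+\Delta$, constructed independently of $U^{(2)}$. By the shift property, $y$ is a function of $(y^{(1)},V,U^{(2)})$. Therefore $U'$ is independent of $y$.

Fix $j$ and write $r=r_j$. Then
$$P_jU_j=E_j+\sqrt2P_j\Delta_j,\qquad E_j=\sqrt2P_jU_j'+P_jU_j^- .$$
Given $y$, each of $P_jU_j'$ and $P_jU_j^-$ is an isometric copy of a standard Gaussian matrix with $r$ columns and at most $r$ rows. So (F1) gives $\mathbb E\|E_j\|_{\rm op}^{2r}\le(C\sqrt r)^{2r}$. Define
$$\kappa_j=\mathbb E\big[\|E_j\|_{\rm op}^{2r}\mid V,\theta\big]^{1/(2r)},\qquad B_j^0(V,\theta)=\mathbb E[\Delta_j^\top\Delta_j\mid V,\theta].$$
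By Markov's inequality, $\kappa_j\le C\sqrt r$ except with probability $e^{-r}$. By Jensen's inequality and Lemma A.1, the matrices $B_j^0$ satisfy item 1.

Now fix $(V,\theta)$ with $\kappa_j\le C\sqrt r$, and fix $w\in\mathbb R^r$. The quantity $g=|P_j(y)U_jw|$ is a function of $U$ alone. It satisfies
$$g\le\|E_j\|_{\rm op}|w|+\sqrt2|\Delta_jw|,$$
and $\Delta$ does not depend on $U^{(2)}$. Apply (1), then Minkowski's inequality in $U^{(2)}$, then Jensen's inequality in the remaining variables:
$$\big(\mathbb E_Ug^r\big)^{1/r}\le\kappa_j|w|+\sqrt{2\,w^\top B_j^0w}\le C_1\sqrt{w^\top(B_j^0+rI)w}.$$

Take $w=(B_j^0+rI)^{-1/2}v$, with $v$ in a $\frac12$-net of the unit sphere of size at most $5^r$. By Markov's inequality and a union bound, $g\le5eC_1$ for all these $w$, except with probability $e^{-r}$. On that event,
$$\|P_jU_j(B_j^0+rI)^{-1/2}\|_{\rm op}\le10eC_1.$$
This proves item 2 for $B_j^0$.

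Finally, let $O=\bigoplus_jO_j$ have independent Haar orthogonal blocks. Replacing $(U,V)$ by $(UO,VO)$ preserves their law and leaves $G$ and $y$ unchanged. Thus
$$B_j=O_jB_j^0(VO,\theta)O_j^\top$$
also satisfies items 1 and 2. It satisfies item 3 because $(VO,\theta)$ is independent of $O$. $\square$

#### Step 4: Bounding the correlation.

**Lemma A.3.** *Let $\lambda_j\ge0$ satisfy $\lambda_j^2\le r_j$ and $\sum_jr_j\lambda_j^2\le m$. Put $H=\sum_j\lambda_jU_jV_j^\top$. Every matrix $F=F(y)$ with $\|F\|_F\le1$ satisfies*
$$\|\langle F,H\rangle\|_{L^2}\le Cm .$$

*Proof.* Let $q_j=\lfloor\lambda_j^2\rfloor$, so that $q_j\le r_j$ and $\sum_jq_jr_j\le m$. Let $P_j$ and $Q_j$ project onto the top $q_j$ left and right singular vectors of $F$. The remainder $F_j=F-P_jFQ_j$ satisfies $\lambda_j\|F_j\|_{\rm op}\le\lambda_j/\sqrt{q_j+1}\le1$. Put
$$K=[\lambda_jF_jV_j]_j,\qquad\bar U=[P_jU_j]_j,\qquad\bar V=[Q_jV_j]_j,\qquad R_j=\|\bar U_j\bar V_j^\top\|_F .$$
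Then
$$|\langle F,H\rangle|\le|\langle K,U\rangle|+\sum_j\lambda_jR_j.\tag{3}$$

Given $y$, each of $K,\bar U,\bar V$ is the image of $U$ or $V$ under a linear contraction whose squared Hilbert–Schmidt norm is at most $m$. Lemma A.1 with $a=1$, together with (F1), gives
$$\|K\|_{L^8},\ \|\bar U\|_{L^8},\ \|\bar V\|_{L^8}\le C\sqrt m.\tag{4}$$
The matrix $K$ is a function of $(y,V)$. Writing $U=U'+\Delta$ as in Lemma A.1, we obtain
$$\|\langle K,U\rangle\|_{L^2}\le\|K\|_{L^2}+\|K\|_{L^4}\|\Delta\|_{L^4}\le Cm .$$

For the sum in (3), apply Lemma A.2 to $(U,P_j)$ and to $(V,Q_j)$, with independent extra randomness. Call the resulting matrices $B_j$ and $B_j'$. Let $\mathcal G_j$ be the event that item 2 holds for both.

On the complement of $\mathcal G_j$, use $R_j\le\|\bar U\|_F\|\bar V\|_F$. Hölder's inequality and (4) give
$$\Big\|\sum_j\lambda_jR_j\mathbf 1_{\mathcal G_j^c}\Big\|_{L^2}\le Cm\sum_j\sqrt{r_j}\,e^{-r_j/4}\le Cm .$$

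On $\mathcal G_j$, apply item 2 first to $\bar V_j$ and then to $\bar U_j$:
$$R_j^2=\langle\bar U_j^\top\bar U_j,\bar V_j^\top\bar V_j\rangle\le C\big(\langle B_j,B_j'\rangle+r_j\operatorname{tr}B_j'+r_j\|\bar U_j\|_F^2\big).$$
By the Cauchy–Schwarz inequality and $\sum_jr_j\lambda_j^2\le m$,
$$\sum_j\lambda_jR_j\mathbf 1_{\mathcal G_j}\le C\sum_j\lambda_j\langle B_j,B_j'\rangle^{1/2}+C\sqrt m\Big(\sum_j\operatorname{tr}B_j'+\|\bar U\|_F^2\Big)^{1/2}.$$
The last term has $L^2$ norm at most $Cm$, by item 1 and (4).

Given $\theta$, the matrices $B_j$ and $B_j'$ are independent, since the first is built from $V$ and the second from $U$. Put $m_j=\mathbb E[\operatorname{tr}B_j\mid\theta]$ and $m_j'=\mathbb E[\operatorname{tr}B_j'\mid\theta]$. Item 3 gives
$$\mathbb E[\langle B_j,B_j'\rangle\mid\theta]=m_jm_j'/r_j .$$
By Minkowski's inequality and $\lambda_j^2\le r_j$, the conditional $L^2$ norm of $\sum_j\lambda_j\langle B_j,B_j'\rangle^{1/2}$ is at most
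$$\sum_j\sqrt{m_jm_j'}\le\sum_j(m_j+m_j').$$
By item 1, this has $L^2$ norm at most $Cm$. $\square$

#### Step 5: From correlation to variance.

Let $j_1$ be the largest integer with $r_{j_1}\le\sqrt{C_0m}$. Since $r_{j_0}<2C_0k$ and $d>4C_0k$, we have $j_1\ge j_0$. Let $x^{(\ell)}$ be the vector $x$ with its coordinates $j<\ell$ set to zero. Define
$$\Sigma=\sum_{\ell=j_0}^{j_1}r_\ell|x^{(\ell)}|,\qquad\mu=\frac1{2\sqrt{C_0}}\sum_{\ell=j_0}^{j_1}r_\ell\frac{x^{(\ell)}}{|x^{(\ell)}|},$$
omitting terms with $x^{(\ell)}=0$. Summing geometric series gives $|\mu|\le\sqrt m$ and $0\le\mu_j\le r_j$. Hence $\lambda_j=\mu_j/\sqrt{r_j}$ satisfies the hypotheses of Lemma A.3.

Expand $\langle G,H\rangle$ over pairs of columns. The event $\mathcal E$ is unchanged when one column of $U$ changes sign, so terms with two distinct columns have zero mean on $\mathcal E$. Every column $u$ of $U$ satisfies
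$$\mathbb E\big[|u|^2\mathbf 1\{\|U\|_{\rm op}\le3\sqrt d\}\big]\ge d-\sqrt3\,d\,e^{-d/4}\ge d/2,$$
and likewise for $V$. Therefore
$$\mathbb E[\langle G,H\rangle\mathbf 1_{\mathcal E}]\ge\frac d{36}\sum_jr_j\tau_j\lambda_j=\frac d{36}\langle x,\mu\rangle=\frac{d\,\Sigma}{72\sqrt{C_0}} .$$

By (2) and unbiasedness, the left side equals $\mathbb E[\langle\hat G,H\rangle\mathbf 1_{\mathcal E}]$. Apply Lemma A.3 to $F=\hat G/\|\hat G\|_F$, with $F=0$ when $\hat G=0$. By the Cauchy–Schwarz inequality, this expectation is at most $Cm\|\hat G\mathbf 1_{\mathcal E}\|_{L^2}$. Also, $\|G\mathbf 1_{\mathcal E}\|_{L^2}\le|x|\le\Sigma/(C_0k)$. So, for an absolute constant $c_1>0$,
$$\text{error}\ge\|(\hat G-G)\mathbf 1_{\mathcal E}\|_{L^2}\ge\Big(\frac{c_1}{\sqrt{C_0}}-\frac1{C_0}\Big)\frac\Sigma k .$$
Fix $C_0\ge4/c_1^2$. The error is then at least $c\Sigma/k$.

It remains to compare $\Sigma$ with the tail area. With $s_i=0$ for $i>d$, monotonicity gives
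$$|x^{(\ell)}|^2=\sum_{j\ge\ell}2^js_{2^{j+1}}^2\ge\tfrac12t_{2^{\ell+1}}^2,\qquad 2^\ell t_{2^{\ell+1}}\ge\tfrac12\sum_{2^{\ell+1}\le r<2^{\ell+2}}t_r .$$
Put $k'=4C_0k$. Then $2^{j_0+1}<k'$ and $2^{j_1+2}>\sqrt{k'd}$. Summing over $\ell$ gives $\Sigma\ge k'A_{k'}(t)/(2\sqrt2)$, which proves the theorem. $\square$

### A.2 Proof of Theorem 4.1

#### Step 1: One level.

For $\delta=0$, the next lemma is the bound of Tropp et al. (2017). We repeat their argument to include rounding errors.

**Lemma A.4.** *Let $B$ be $n\times n$ with $n\ge2r+1$, and let $\Omega,\Psi$ be as in Section 4. Let $Y=B\Omega+E$ and $Z=\Psi B+E'$, where $\|E\|_F\le\delta\|\Omega\|_F$, $\|E'\|_F\le\delta\|\Psi\|_F$, and $Y$ is independent of $\Psi$. Let $Q=Q(Y)$ have $2r+1$ orthonormal columns whose span contains that of $Y$. Then*
$$\|B-Q(\Psi Q)^\dagger Z\|_{L^2}\le2t_r(B)+C\delta n .$$

*Proof.* A standard Gaussian $p\times(2p+1)$ matrix $\Gamma$ has $\mathbb E\|\Gamma^\dagger\|_F^2=1$, by the inverse Wishart mean. Suppose $\Gamma$ is a fixed linear image of a standard Gaussian matrix $\Gamma_0$. Separating the radius of $\Gamma_0$ from its direction gives
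$$\mathbb E\big[\|\Gamma_0\|_F^2\|\Gamma^\dagger\|_F^2\big]=\frac1{\mathbb E\|\Gamma_0\|_F^{-2}}\le\mathbb E\|\Gamma_0\|_F^2 .\tag{5}$$

Let $V_r$ hold the top $r$ right singular vectors of $B$. Put $T=B-BV_rV_r^\top$ and $\Gamma=V_r^\top\Omega$. Then
$$B-Y\Gamma^\dagger V_r^\top=T-T\Omega\Gamma^\dagger V_r^\top-E\Gamma^\dagger V_r^\top .$$
The first two terms are orthogonal. Each has $L^2$ norm $t_r(B)$, because $T\Omega$ is independent of $\Gamma$. With (5) for the third term, the residual $R=(I-QQ^\top)B$ satisfies $\|R\|_{L^2}\le\sqrt2\,t_r(B)+\delta n$.

Next,
$$B-Q(\Psi Q)^\dagger Z=R-Q(\Psi Q)^\dagger\Psi R-Q(\Psi Q)^\dagger E'.$$
Given $Q$, the matrices $\Psi R$ and $\Psi Q$ are independent. The same calculation bounds the $L^2$ norm by $\sqrt2\|R\|_{L^2}+C\delta n$. $\square$

#### Step 2: Unbiasedness.

Condition on all the randomness of level $j-1$. Each entry of its block survives to level $j$ with probability $w_{j-1}/w_j$. For any matrix $E$ that is supported on this block and determined by level $j-1$,
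$$\mathbb E[w_jM_jE]=w_{j-1}\mathbb EE,\qquad\|w_jM_jE\|_{L^2}^2=w_jw_{j-1}\|E\|_{L^2}^2 .\tag{6}$$
Thus $\mathbb ED_j=w_j\mathbb E\tilde G_j-w_{j-1}\mathbb E\tilde G_{j-1}$. The sum telescopes, so both estimators have mean $w_J\mathbb E\tilde G_J=G$.

#### Step 3: Error and size.

Let $e_j=\tilde G_j-M_jG$ and $r=2^{j+1}k$. Let $G_{(r)}$ be a best rank-$r$ approximation of $G$. The matrix $M_jG_{(r)}$ has rank at most $r$, so Lemma A.4 gives
$$\|e_j\|_{L^2}\le2\|M_j(G-G_{(r)})\|_{L^2}=2t_r(G)/\sqrt{w_j}.$$
This also holds for blocks stored exactly. We have $D_j=w_je_j-w_jM_je_{j-1}$ and $w_j\le4^j$. By (6),
$$\|D_j\|_{L^2}\le4a_j,\qquad\|e_0\|_{L^2}\le a_1 .$$
Monotonicity gives $a_j\le\frac2k\sum_{2^{j-1}k<r\le2^jk}t_r$. Since $2^Jk\le\sqrt{kd}$, we get $\sum_ja_j\le2A_k(t)$.

The all-level error is at most $a_1+4\sum_ja_j\le10A_k(t)$, and here we may take $t=t(G)$. The single-level error is at most
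$$a_1+\Big(\sum_j16a_j^2/p_j\Big)^{1/2}\le(1+\sqrt{32})\sum_ja_j\le14A_k(t).$$

A level $j<J$ stores at most $n_j(6r+4)\le8rn_j\le32kd$ numbers. Level $J$ stores $n_J^2\le16kd$ numbers, because $2^J>\frac12\sqrt{d/k}$. This proves (a) and (b).

#### Step 4: Finite precision.

Every stored number has the form $u^\top Gv$, with $u,v$ determined by the seed. Its magnitude is at most $b=s_1|u||v|$.

Fix $0<\eta<1$. Round each micro-batch's contribution, independently and without bias, to a neighboring multiple of $\eta b/N$. Add the resulting integers modulo a power of two exceeding $2(N/\eta+N)+1$. The final integer has magnitude at most $N/\eta+N$, so it is recovered exactly even if partial sums wrap around. This takes $O(\log(2N/\eta))$ bits per number and leaves a centered error of at most $\eta b$.

Step 2 still applies, since $\tilde G_J$ remains conditionally unbiased for $M_JG$. Lemma A.4 applies with $\delta=\eta s_1\sqrt d$. As $w_j\le d$ and $p_j\ge1/(2J)$, the error bound in Step 3 grows by at most $C\eta s_1d^3$. Taking $\eta=\varepsilon/(Cd^3)$ proves (c). $\square$

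### A.3 Proof of Corollary 3.3

If $\|G\|_*\le1$, then $t_r(G)^2\le\sigma_{r+1}(G)\le1/r$. For $t_r=r^{-1/2}$ we have
$$A_K(t)^2\le4d^{1/2}K^{-3/2}.$$
Theorem 4.1 with $K=\lceil Ck^{2/3}d^{1/3}\rceil$ in place of $k$ gives the upper bounds. For bit accumulators, take $\varepsilon=1/(4d)$.

For the lower bounds, let $K'=CK\le d/4$, with $C$ from Theorem 3.2. Put $R=\lceil2\sqrt{K'd}\rceil\le d$, and take $s_i=1/R$ for $i\le R$ and $s_i=0$ otherwise. Then $\mathcal K(s)$ lies in the nuclear unit ball, and $t_r^2\ge1/(2R)$ for $r\le\sqrt{K'd}$. The sum defining $A_{K'}$ has at least $\sqrt{K'd}/2$ terms, so
$$A_{K'}(t)^2\ge c\,d^{1/2}K^{-3/2}.$$
Take $K=\lfloor c'k^{2/3}d^{1/3}\rfloor$ for a small constant $c'$. If the constant in $1\le k\le cd$ is small enough, then $1\le K\le d/(4C)$. By Theorem 3.2, size $Kd$ forces variance greater than $1/k$. $\square$

### A.4 Proof of Corollary 3.4

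For $\alpha>1/2$ and $1\le r\le d/2$, we have $t_r\asymp r^{1/2-\alpha}$. Hence, for $K\le d/4$,
$$A_K(t)\asymp\frac1K\sum_{K\le r\le\sqrt{Kd}}r^{1/2-\alpha}\asymp K^{1/2-\alpha}\cdot\begin{cases}(d/K)^{3/4-\alpha/2},&\alpha<3/2,\\ \log(d/K),&\alpha=3/2,\\ 1,&\alpha>3/2.\end{cases}$$
By Theorems 3.2 and 4.1(a), the optimal error lies between $cA_{Ck}(t)$ and $14A_{\lfloor k/96\rfloor}(t)$. Squaring gives the claim. $\square$
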